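# Value Function Approximation in Noisy Environments Using Products of Smoothed Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor and Parr adapted approximate linear programming to noisy one-step samples by averaging the constraints of nearby states. Their analysis does not say how many samples are needed, or whether good features lower the cost of smoothing. We answer both questions. Consider a uniformly sampled MDP on $[0,1]^D$ with $A$ actions, whose rewards, transition densities and optimal value function $V^*$ are $\beta$-Hölder. Suppose $V^*$ lies in the span of a fixed feature set containing the constant. We prove that, up to logarithmic factors, the minimax $L_1$ error for estimating $V^*$ from $n$ samples is

$$n^{-\beta/(2\beta+D(1-1/A))}.$$

Features therefore remove exactly a $1/A$ fraction of the dimension. For $A\ge2$, averaging constraints with reward-independent weights misses this gain, even with a single feature. We obtain it by multiplying the smoothed constraints of different actions. We also determine, up to logarithms, the worst-case dependence on the number of features, as long as it is at most the number of smoothing cells. The estimator's running time is exponential in the number of features.

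## 1 Introduction

Large Markov decision processes (MDPs) are commonly solved by approximating the value function with a weighted sum of features. Approximate linear programming (ALP) asks unusually little of those features. They need only approximate the optimal value function $V^*$, and need not represent the rewards, the dynamics or the Q-function [4]. In exchange, ALP needs exact expectations over next states.

Taylor and Parr [13] proposed to replace these expectations by local averages of one-step samples. Their method, Locally Smoothed $L_1$-Regularized Approximate Linear Programming (LS-RALP), comes with a consistency result for smooth models. Local averaging is expensive, however. Estimating a $\beta$-smooth function of $D$ variables costs an error of $n^{-\beta/(2\beta+D)}$ [12], while knowing $V^*$ up to a few weights suggests that $n^{-1/2}$ might be possible.

This paper shows that with two or more actions the truth lies strictly between these rates. Assume uniform sampling, $\beta$-Hölder rewards, transition densities and $V^*$, and $d$ features whose span contains $V^*$. Let $N=\epsilon^{-D/\beta}$ be the number of cells a smoother needs to reach accuracy $\epsilon$. For $d\le N$, the number of samples needed to estimate $V^*$ to $L_1$ error $\epsilon$ is

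$$\epsilon^{-2}\,d^{1/A}\,N^{1-1/A}$$

in the worst case over features, up to logarithms and with $D$, $A$, $\beta$ and the discount held fixed. The cost is a weighted geometric mean of the parametric and nonparametric costs, and the number of actions sets the weights. With two actions, for example, $N$ is replaced by $\sqrt{dN}$. The dependence on $\epsilon$ is sharp for *every* fixed feature set containing the constant.

For $\beta\le1$ and fixed continuous features, the same rate holds under weaker assumptions. Only the optimal Q-function needs to be Hölder, the sampling density may be unknown within known positive bounds, and no bandwidth has to be tuned.

Section 2 fixes notation, and Section 3 shows where averaging falls short. Section 4 presents the estimator, Section 5 proves the upper bounds, and Section 6 proves the lower bounds. Section 7 discusses limitations.

## 2 Framework and Notation

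The state space is $\mathcal S=[0,1]^D$, the action set $\mathcal A$ has $A$ elements, and the discount is $\gamma\in[0,1)$. Action $a$ in state $s$ produces a reward in $[0,1]$ with mean $R(s,a)$, and a next state $s'$. We write $P_aV(s)=\mathbb E[V(s')\mid s,a]$. The *slack* of a function $V$ is

$$y^V_a(s)=V(s)-R(s,a)-\gamma P_aV(s).$$

The Bellman equation says that $\min_a y^{V^*}_a(s)=0$ for all $s$, and the optimal Q-function is $Q^*(s,a)=V^*(s)-y_a^{V^*}(s)$. For $\Delta=W-V$ we have

$$y^W_a=y^V_a+\Delta-\gamma P_a\Delta. \tag{1}$$

The data are $n$ independent one-step samples $\sigma=(\sigma^s,\sigma^a,\sigma^r,\sigma^{s'})$. The pair $(\sigma^s,\sigma^a)$ has density $q$ relative to the uniform distribution on $\mathcal S\times\mathcal A$, where $1/\Lambda\le q\le\Lambda$ for a known $\Lambda$. Sampling is *uniform* if $\Lambda=1$. The sampled slack

$$\hat y^V(\sigma)=V(\sigma^s)-\sigma^r-\gamma V(\sigma^{s'})$$

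has conditional mean $y^V_{\sigma^a}(\sigma^s)$. We write $\mu f=\int_{\mathcal S}f$ and $\|f\|_1=\mu|f|$.

For $\beta>0$, let $j=\lceil\beta\rceil-1$. The norm $\|f\|_{C^\beta}$ is the largest of the sup norms of the derivatives of $f$ up to order $j$ and the $(\beta-j)$-Hölder constants of those of order $j$.

Fix $L\ge1/(1-\gamma)$. For a set $\Phi$ of $d$ bounded features, let $\mathcal M(\Phi)$ be the class of MDPs with a transition density $p$ such that $V^*\in\operatorname{span}\Phi$ and

$$\|R(\cdot,a)\|_{C^\beta},\quad \|p(s'\mid\cdot,a)\|_{C^\beta},\quad \|V^*\|_{C^\beta}\ \le L\qquad\text{for all }a,s'.$$

The differentiable models of [13] correspond to $\beta=1$. Let $n^*(\epsilon)$ be the least number of uniform samples from which some estimator achieves $\mathbb E\|\hat V-V^*\|_1\le\epsilon$ throughout $\mathcal M(\Phi)$.

The letter $c$ denotes a positive constant that may change between occurrences. Unless stated otherwise, it depends only on $D,A,\beta,\gamma,L$. We also fix a smooth function $\zeta\ge0$, supported in $(-1,1)^D$, with $\sum_{i\in\mathbb Z^D}\zeta(z-i)=1$ for all $z$.

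## 3 Locally Smoothed Approximate Linear Programming

### 3.1 LS-RALP Background

Petrik et al. [11] minimize the average of $\Phi w$ subject to nonnegative slacks and a bound $\|w\|_{1,e}\le\psi$ on the $L_1$ norm of the nonconstant weights. LS-RALP replaces the slack constraints by

$$\sum_i k(\sigma,\sigma_i)\big(\sigma_i^r+\gamma\Phi(\sigma_i^{s'})w\big)\le\Phi(\sigma^s)w\qquad\text{for every sample }\sigma,$$

where the weights $k(\sigma,\cdot)$ are nonnegative and sum to one.

### 3.2 LS-RALP Weaknesses

A narrow smoother leaves noise in the constraints, and the program follows the most optimistic of them. A wide smoother mixes states with different optimal actions, so every constraint becomes loose at $V^*$. Perfect features do not resolve this conflict.

**Observation 3.1** *Let $A\ge2$, let sampling be uniform, and let $\Phi$ consist of the constant feature. For large $n$ and any weights determined by the sampled states and actions, the worst-case expected $L_1$ error of LS-RALP over $\mathcal M(\Phi)$ is at least $c\,n^{-\beta/(2\beta+D)}/\sqrt{\log n}$.*

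To see this, note that the solution is $\max_\sigma\sum_i k(\sigma,\sigma_i)\sigma_i^r/(1-\gamma)$. We use uniform transitions and Bernoulli rewards with $\max_aR(s,a)\equiv1/2$.

Put $G=\lceil n^{1/(2\beta+D)}\rceil$ and $h=c_0G^{-\beta}$ for a small constant $c_0$. With probability tending to one, the support of each function $\zeta(Gs-j)$ contains at most $ch^{-2}$ sampled states. Fix such states and the sampled actions, and let $v=\max_\sigma\|k(\sigma,\cdot)\|_2$. Let $c_1$ be another small constant.

If $v\ge c_1h/\sqrt{\log n}$, take $R\equiv1/2$. Khintchine's inequality, applied to the constraint attaining $v$, gives expected error at least $cv$.

Otherwise, let $Z(s)=\sum_j\xi_j\zeta(Gs-j)$ with independent fair signs $\xi_j$. Choose a smooth $f:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and has $f(1)=1$. Give the first action mean reward $1/2-hf(Z)$, and the others $1/2-hf(-Z)$. These MDPs belong to $\mathcal M(\Phi)$.

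Averaged over the signs, each smoothed mean reward is at most $1/2-2^{-2^D}h$. By Cauchy–Schwarz, the squares of its bounded differences in the signs sum to at most $cv^2$. Apply McDiarmid's inequality to the signs and Hoeffding's inequality to the rewards. All smoothed rewards are then at most $1/2-ch$, except with probability $2n\exp(-ch^2/v^2)\le1/2$. Mixing the two choices of MDP with equal probability proves the claim. ∎

## 4 Product-Smoothed Approximate Programming

At every state, one of the slacks of $V^*$ is zero. Averaging over a large region destroys this information because the optimal action changes. The *product* of the slacks, however, vanishes everywhere, so it can be pooled over the whole state space. This is the idea behind Product-Smoothed Approximate Programming (PSAP).

A rough calculation gives the rate. Raising all slacks by $\epsilon$ makes their product at least $\epsilon^A$. In a cell with $m$ samples per action, a product of small slacks is estimated with noise $m^{-A/2}$. Pooling $N$ cells detects the change when $\sqrt N\epsilon^A\approx m^{-A/2}$, that is, when $Nm\approx\epsilon^{-2}N^{1-1/A}$.

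Three difficulties remain. An error in $V(s)$ may be cancelled by errors at the next states. Large slacks inflate the variance of the product. Finally, smoothing leaves the smallest slack slightly positive, and this can outweigh a signal of size $\epsilon^A$.

### 4.1 Candidates and Ceilings

Let $\mathcal V_0$ be a finite set of measurable functions bounded by $1/(1-\gamma)$, such as a net of the feature combinations of interest. Put $\epsilon_\Phi=\min_{V\in\mathcal V_0}\|V-V^*\|_\infty$. The candidates are

$$\mathcal V=\Big\{V+\frac{j}{(1-\gamma)n}: V\in\mathcal V_0,\ j=0,\dots,n\Big\}.$$

Their sampled slacks are bounded by $4/(1-\gamma)$.

To control cancellation we use a *ceiling*. This is a known functional $M$ with $M(\Delta)\ge P_a\Delta(s)$ for all $s$, $a$ and all differences $\Delta$ of candidates. It has *coverage* $C\ge1$ if every such $\Delta$ with $\mu\Delta\ge0$ satisfies

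$$(1-\gamma)M(\Delta)\le2C\,\mu\Big(\Delta-\tfrac{1+\gamma}2M(\Delta)\Big)_+. \tag{2}$$

**Observation 4.1** *(a) If all transition densities are at most $C$, then $M(\Delta)=\sup\{\mu(f\Delta):0\le f\le C,\ \mu f=1\}$ is a ceiling with coverage $C$.*

*(b) If $\mathcal V_0$ lies in the span of finitely many continuous features, then $M(\Delta)=\max_s\Delta(s)$ is a ceiling for every transition kernel. Its coverage is finite and depends only on the features and $\gamma$.*

Part (a) follows from $\mu(f\Delta)-t\le C\mu(\Delta-t)_+$. For (b), we may scale so that $\max\Delta=1$, and then $\mu\Delta\ge0$ gives $\|\Delta\|_1\le2$. Such functions form a compact subset of the span of the features and the constant. On this set $\mu(\Delta-\frac{1+\gamma}2)_+$ is continuous and positive, so it has a positive minimum. ∎

### 4.2 The Product Test

We draw $n'$ from a Poisson distribution with mean $n/2$ and use the first $n'$ samples. The event $n'>n$ has probability at most $e^{-n/6}$ and is counted as a failure. For a confidence parameter $\delta\in(0,1)$, put $\ell=\log(2n^3|\mathcal V|/\delta)$.

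A test is specified by:

- a candidate $W$;
- a partition of $\mathcal S$ into $N$ equal cubes $I$;
- a weight function $\omega$ on $\mathcal S$;
- a margin $g_I\ge0$ for each cube;
- a known bound $B\ge\sqrt\Lambda\sup|\omega\hat y^W|$.

Cubes with $g_I=0$ are ignored. For the others, define

$$m=\frac n{2AN},\qquad z_I=\frac{\sqrt m\,g_I}B,\qquad J_I=\lceil z_I^2\rceil,\qquad\kappa_I=\frac{z_I}{\sqrt{J_I}}\in(0,1].$$

Assign each sample in $I$ independently and uniformly to one of $J_I$ groups. For a group $j$ of cube $I$, let

$$U_{j,a}=1-\prod_{\sigma\in j,\ \sigma^a=a}\Big(1-\sqrt{\frac{J_I}m}\,\frac{\omega(\sigma^s)\,\hat y^W(\sigma)}B\Big),$$

$$Y_j=\prod_aU_{j,a}-\frac{\kappa_I}{4A}\sum_a\prod_{a'\ne a}U_{j,a'},\qquad e_j=\frac{\kappa_I^A}{2^{A+1}}.$$

The variable $U_{j,a}$ is a smoothed constraint whose mean saturates when the slack is large. The second term of $Y_j$ provides tolerance to a small positive minimum slack.

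With $v_A=4\cdot3^A$ and Catoni's function $\chi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ [2], the test statistic is

$$T=\sum_j\chi\Big(\frac{e_j(Y_j-e_j/2)}{2v_A}\Big).$$

The test is *active* if $\sum_je_j^2\ge8v_A\ell$. This condition does not depend on the data.

### 4.3 The Program

PSAP runs one test for each ordered pair $(V,W)$ of candidates, each $\tau\in\{1/n,2/n,\dots,1\}$, and each $D$-th power $N\le n^2$. With $\Delta=W-V$, it sets

$$g=\Delta-\gamma M(\Delta),\qquad\omega=\mathbf 1\{g\ge\tau\},\qquad g_I=\frac N\Lambda\int_Ig\omega,\qquad B=\frac{4\sqrt\Lambda}{1-\gamma}. \tag{3}$$

If $V$ has nonnegative slacks, then (1) gives $y_a^W\ge g$ for every action. Evidence that $W$ has a nearly zero slack therefore counts against $V$. We say that $W$ *refutes* $V$ if one of the active tests for $(V,W)$ has $T<0$. The estimate is

$$\hat V\in\arg\min\{\mu V: V\in\mathcal V\text{ is not refuted}\}. \tag{4}$$

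If this set is empty or $n'>n$, any candidate is returned. The objective is that of ALP, but (4) is not a linear program.

Several parts of this approach have precedents. Weisz et al. [15] multiply Bellman residuals over actions in TensorPlan. That algorithm, like the $V^*$-based method of Mhammedi et al. [9], needs a simulator that can resample a state. Estimation through pairwise tests goes back to Le Cam and Birgé [1]. Xie and Jiang [17] compare pairs of candidates on their level sets under bounded transition densities, but their candidates must represent $Q^*$. Smoothing without features was studied by Ormoneit and Sen [10], and Chen and Qi [3] obtain the regression rate for nonparametric policy evaluation.

Kong et al. [6] and Lee et al. [7] study when the optimal value of a linear contextual bandit is easier to estimate than an optimal policy. The closest statistical analogue is due to Lepski et al. [8] (see also [5]). For even $r$, the $L_r$ norm of a smooth univariate signal can be estimated at rate $n^{-\beta/(2\beta+1-1/r)}$. Here the number of actions, odd or even, takes the role of $r$.

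## 5 Convergence Proof

Define

$$\epsilon_N=\max_I\min_a\sup_{s\in I}y_a^{V^*}(s),\qquad\epsilon_s(N)=\sqrt{\frac{N^{1-1/A}\ell^{1/A}+\ell}n}.$$

The first quantity is small when each cube has an action that is nearly optimal throughout it. It requires no smoothness of the rewards, dynamics or features.

**Theorem 5.1** *Given a ceiling with coverage $C$, with probability at least $1-\delta-e^{-n/6}$ PSAP satisfies*

$$\|\hat V-V^*\|_1\le\frac c{1-\gamma}\min_N\Big(\epsilon_\Phi+\epsilon_N+\frac{C\,\epsilon_s(N)}{1-\gamma}\Big).$$

*The minimum is over $D$-th powers $N\le n^2$, and $c$ depends only on $A$ and $\Lambda$.*

We first analyze a single test. Write $\bar y_{I,a}=N\int_Iq(s,a)\,\omega(s)\,y_a^W(s)\,ds$.

**Lemma 5.2** *Every test has the following properties.*

*(i) If it is active, and $\min_a\bar y_{I,a}\ge g_I$ whenever $g_I>0$, then $\Pr(T<0)\le e^{-\ell}$.*

*(ii) If it is active, and $0\le\min_a\bar y_{I,a}\le g_I/(4A)$ whenever $g_I>0$, then $\Pr(T\ge0)\le e^{-\ell}$.*

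*(iii) If it is inactive, then $N^{-1}\sum_Ig_I\le cB\,\epsilon_s(N)$, where $c$ depends only on $A$.*

The samples belonging to different pairs $(j,a)$ form independent Poisson processes. For a group in $I$, the states have intensity $(m/J_I)Nq(s,a)\,ds$ on $I$. A Poisson process with finite intensity $\nu$ satisfies $\mathbb E\prod_\sigma(1+f(\sigma))=\exp\int f\,d\nu$ for bounded $f$. Hence

$$u_a:=\mathbb EU_{j,a}=1-\exp(-\kappa_I\bar y_{I,a}/g_I),\qquad\mathbb E(1-U_{j,a})^2\le e\,(1-u_a)^2.$$

In cases (i) and (ii) we have $u_a\in[0,1]$, so $\mathbb EU_{j,a}^2\le3$. Independence and the triangle inequality give $\mathbb E(Y_j-e_j/2)^2\le v_A$.

In case (i), every $u_a\ge1-\exp(-\kappa_I)\ge\kappa_I/2$. Therefore

$$\mathbb EY_j=\Big(\prod_au_a\Big)\Big(1-\frac{\kappa_I}{4A}\sum_a\frac1{u_a}\Big)\ge e_j.$$

In case (ii), some action $a$ has $u_a\le\kappa_I/(4A)$. Therefore

$$\mathbb EY_j\le\Big(u_a-\frac{\kappa_I}{4A}\Big)\prod_{a'\ne a}u_{a'}\le0.$$

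The function $\chi$ is odd and satisfies $\exp\chi(x)\le1+x+x^2/2$. In case (ii) this gives

$$\mathbb E\exp(T)\le\prod_j\Big(1-\frac{e_j^2}{4v_A}+\frac{e_j^2}{8v_A}\Big)\le e^{-\ell}.$$

In case (i) the same bound holds for $\mathbb E\exp(-T)$. Markov's inequality proves both claims.

If the test is inactive, then $\sum_IJ_I\kappa_I^{2A}\le c\ell$. A cube with $z_I\le1$ contributes $z_I^{2A}$ to this sum. A cube with $z_I>1$ has $\kappa_I^2\ge1/2$ and contributes at least $2^{-A}z_I^2$. Applying Hölder's inequality to each kind of cube,

$$\frac1N\sum_Iz_I\le c(\ell/N)^{1/(2A)}+c(\ell/N)^{1/2}.$$

Multiplying by $B/\sqrt m$ proves (iii). ∎

We now prove Theorem 5.1. Fix the minimizing $N$ and put $\eta=\epsilon_N+4\epsilon_\Phi+1/n$. We may assume $4A\Lambda^2\eta\le1$, since every candidate is within $3/(1-\gamma)$ of $V^*$. Let $\tau$ be the least multiple of $1/n$ that is at least $4A\Lambda^2\eta$.

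Let $V_0\in\mathcal V_0$ attain $\epsilon_\Phi$. Let $V^\sharp=V_0+x/(1-\gamma)$, where $x$ is the least multiple of $1/n$ that is at least $2\epsilon_\Phi$. Then $V^\sharp\in\mathcal V$ and $\|V^\sharp-V^*\|_\infty\le\eta/(1-\gamma)$. By (1),

$$y_a^{V^*}\le y_a^{V^\sharp}\le y_a^{V^*}+4\epsilon_\Phi+1/n.$$

In any test for a pair $(V^\sharp,W)$, we have $y_a^W\ge g$, so $\bar y_{I,a}\ge g_I$. This is the condition in Lemma 5.2(i).

Next consider a pair $(V,V^\sharp)$ with our chosen $N$ and $\tau$. All $\bar y_{I,a}$ are nonnegative. Each cube has an action with $y_a^{V^\sharp}\le\eta$ throughout, and for that action

$$\bar y_{I,a}\le\Lambda\eta N\int_I\omega\le\frac{\Lambda^2\eta}\tau g_I\le\frac{g_I}{4A}.$$

This is the condition in Lemma 5.2(ii).

At most $2n^3|\mathcal V|$ tests are involved. Outside an event of probability $\delta$, therefore, $V^\sharp$ is not refuted, and it refutes every $V$ whose test at $(N,\tau)$ is active.

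Put $\Delta=V^\sharp-\hat V$ and $M=M(\Delta)$. By (4), $\mu\Delta\ge0$. Since $\hat V$ was not refuted, its test against $V^\sharp$ is inactive. Lemma 5.2(iii) gives

$$\mu(\Delta-\gamma M-\tau)_+\le\frac\Lambda N\sum_Ig_I\le\epsilon':=c\Lambda B\,\epsilon_s(N). \tag{5}$$

If $\tau\le(1-\gamma)M/2$, then (2) and (5) imply $(1-\gamma)M\le2C\epsilon'$. Otherwise $(1-\gamma)M<2\tau$. In either case, a second use of (5) yields

$$\mu\Delta_+\le\epsilon'+\tau+\gamma M_+\le\frac{3(\tau+C\epsilon')}{1-\gamma}.$$

Because $\mu\Delta\ge0$, we have $\|\Delta\|_1\le2\mu\Delta_+$. Adding $\|V^\sharp-V^*\|_\infty$ completes the proof. ∎

**Corollary 5.3** *Fix continuous features whose span contains $V^*$. Suppose $\|Q^*(\cdot,a)\|_{C^\beta}\le L$ for all $a$, where $\beta\le1$. For any transition kernel, and without knowing $\beta$ or $q$, PSAP achieves*

$$\mathbb E\|\hat V-V^*\|_1\le c\Big(\frac{\log n}n\Big)^{\beta/(2\beta+D(1-1/A))}$$

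*for $n\ge2$. Here $c$ also depends on the features and $\Lambda$.*

Use Observation 4.1(b) and $\delta=1/n$. Let $\mathcal V_0$ be a minimal $1/n$-net of the functions in the span that are bounded by $1/(1-\gamma)$. Then $\ell\le c\log n$ and $\epsilon_N\le cN^{-\beta/D}$. For $A\ge2$, evaluate Theorem 5.1 at $N\asymp(n/\log n)^{D/(2\beta+D(1-1/A))}$, where the exponent is below $2$. For $A=1$ we have $\epsilon_N=0$ and take $N=1$. ∎

Higher smoothness can be exploited by allowing signed weights.

**Theorem 5.4** *For every $\beta>0$, all sufficiently small $\epsilon$, and every set of $d\le\epsilon^{-D/\beta}$ features,*

$$n^*(\epsilon)\le c\,d^{1/A}\,\epsilon^{-2-(1-1/A)D/\beta}\log(1/\epsilon).$$

Here $\Lambda=1$. Let $\mathcal V_0$ be a maximal $1/n$-separated subset, in sup norm, of

$$\{V\in\operatorname{span}\Phi:\|V\|_{C^\beta}\le L,\ \|V\|_\infty\le1/(1-\gamma)\}.$$

Then $\epsilon_\Phi\le1/n$. With $\delta=1/n$, a volume comparison gives $\ell\le cd\log n$. Every slack of every candidate has $C^\beta$ norm at most $c$, and Observation 4.1(a) applies with $C=L$.

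We use a single value of $N$ and modify (3). Let $s_I$ maximize $g$ on the closed cube $I$. Set $g_I=g(s_I)$ if this is at least $\tau$, and $g_I=0$ otherwise. On $I$, let $\omega$ be the polynomial of degree less than $\beta$ that satisfies $N\int_I\omega f=f(s_I)$ for every polynomial $f$ of degree less than $\beta$. Rescaling $I$ to the unit cube shows that $|\omega|\le c$, so $B$ can be taken constant. Taylor's theorem gives

$$|\bar y_{I,a}-y_a^W(s_I)|\le\epsilon_b:=cN^{-\beta/D}.$$

Repeat the proof of Theorem 5.1 with $\eta=2\epsilon_b+4\epsilon_\Phi+1/n$, and with $x$ the least multiple of $1/n$ that is at least $2\epsilon_\Phi+\epsilon_b$. Now $y_a^{V^\sharp}\ge\epsilon_b$. That proof used (3) in three places.

- For a pair $(V^\sharp,W)$, we have $\bar y_{I,a}\ge y_a^{V^\sharp}(s_I)+g(s_I)-\epsilon_b\ge g_I$ whenever $g_I>0$.
- For a pair $(V,V^\sharp)$, all $\bar y_{I,a}$ are nonnegative. Whenever $g_I>0$, an optimal action at $s_I$ has $\bar y_{I,a}\le\eta\le g_I/(4A)$.
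- The inequality $\mu(g-\tau)_+\le N^{-1}\sum_Ig_I$ holds by the choice of $s_I$.

The rest is unchanged. The failure event contributes at most $c/n$, so

$$\mathbb E\|\hat V-V^*\|_1\le c\big(\epsilon_\Phi+N^{-\beta/D}+\epsilon_s(N)\big). \tag{6}$$

Take $N$ to be a $D$-th power that is a large constant multiple of $\epsilon^{-D/\beta}$. Since $d\le N$, we have $\epsilon_s(N)^2\le c\,d^{1/A}N^{1-1/A}\log n/n$, and the theorem follows. ∎

## 6 Lower Bound

We now show that no estimator does substantially better.

**Theorem 6.1** *Let $\beta>0$ and let $\epsilon$ be sufficiently small.*

*(a) For every feature set containing the constant,*

$$n^*(\epsilon)\ge c\,\epsilon^{-2-(1-1/A)D/\beta}\big/\log^{3D}(1/\epsilon).$$

*(b) For every $1\le d\le\epsilon^{-D/\beta}$, there is a set of at most $d$ smooth features for which this bound holds with an additional factor $d^{1/A}$.*

We compare two priors with matching low-order moments, following [8]. The usual construction from disjoint bumps is not available for part (a). We need smooth rewards whose maximum over actions equals one constant *everywhere* under the first prior, and a different constant everywhere under the second. Any region left unperturbed would reveal that constant. We therefore build the rewards from overlapping local modifications.

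### 6.1 Random Fields with a Constant Maximum

An *array* is a function $X:\mathbb Z^D\times\mathcal A\to[0,1]$. It defines the smooth fields

$$X_a(z)=\sum_iX(i,a)\zeta(z-i).$$

A unit lattice cube is *full* if some action has entry $1$ at all its corners. On a full cube, $\max_aX_a(z)=1$.

A *move* $o$ assigns values in $[0,1]$ to finitely many entries, and $oX$ is the array obtained by overwriting them. The move $\lambda o$ writes $\lambda$ times those values. A move has radius at most $\varrho$ if it writes only at sites in $[-\varrho,\varrho]^D$. It is *safe* if, for some integer $\varrho\ge1$,

- it has radius at most $\varrho$;
- for some action it writes $1$ throughout $[-\varrho,\varrho]^D$;
- every value it writes outside $[-\varrho+1,\varrho-1]^D$ equals $1$.

A safe move makes full every unit cube that has a corner in the inner box. On all other cubes it writes only ones. Thus it makes $[0,1]^D$ full and keeps every full cube full.

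**Lemma 6.2** *There is a $t\in(0,1)$, depending only on $A$, with the following property. For every $K\ge1$ there are distributions $\nu_0,\nu_1$ on safe moves of radius at most $K+1$ such that*

$$\Big|\mathbb E_{o\sim\nu_0}f(oX)-\mathbb E_{o\sim\nu_1}f\big(((1-t)o)X\big)\Big|\le2^{-K}\sup|f|$$

*for every array $X$ and every polynomial $f$ of degree less than $A$ in the entries. The supremum is over arrays.*

We work with finitely supported signed measures on moves. Let $[o]$ be a point mass and $\|\cdot\|$ the total absolute mass. Write $\alpha\equiv\alpha'$ if the two measures give the same integral to $o\mapsto f(oX)$ for all such $f$ and $X$.

First, $f((\lambda o)X)$ is a polynomial in $\lambda$ of degree less than $A$. Lagrange interpolation at $1/A,2/A,\dots,1$ gives

$$[(1-t)o]-[o]\equiv\sum_{l=1}^Aw_l(t)\,[(l/A)o],$$

where the coefficients do not depend on $o$ and tend to zero with $t$. Fix $t$ so that $\sum_l|w_l(t)|\le2^{-A-1}$.

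Second, let $o$ be any move of radius $\varrho$. For $\mathcal B\subseteq\mathcal A$, let $o_{\mathcal B}$ perform $o$ and then write $1$ on $[-\varrho-1,\varrho+1]^D\times\mathcal B$. This move is safe when $\mathcal B$ is nonempty. Every monomial of degree less than $A$ omits some action, so $\sum_{\mathcal B}(-1)^{|\mathcal B|}f(o_{\mathcal B}X)=0$. Hence

$$[o]\equiv\sum_{\mathcal B\ne\emptyset}(-1)^{|\mathcal B|+1}[o_{\mathcal B}].$$

Let $S\alpha$ be the image of $\alpha$ under $o\mapsto(1-t)o$. Substituting the second identity into the first defines a linear map $\Xi$ with

$$S\alpha\equiv\alpha+\Xi\alpha,\qquad\|\Xi\alpha\|\le\|\alpha\|/2.$$

The measure $\Xi\alpha$ is supported on safe moves, and $\Xi$ increases the radius by at most one. Taking $f=1$ shows that $\Xi\alpha$ has total mass zero.

Let $\alpha_0$ be a point mass at a safe move of radius one, and let $\alpha_{j+1}=|\Xi\alpha_j|$. Define

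$$\tilde\nu_1=\sum_{j=0}^K\alpha_j,\qquad\tilde\nu_0=\alpha_0+\sum_{j=0}^{K-1}\big(|\Xi\alpha_j|+\Xi\alpha_j\big).$$

Both measures are nonnegative, and they have the same mass, which is at least one. Moreover, $S\tilde\nu_1\equiv\tilde\nu_0+\Xi\alpha_K$ and $\|\Xi\alpha_K\|\le2^{-K}$. Normalizing proves the lemma. ∎

### 6.2 Indistinguishability

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the standard facts that $H$ is a metric bounding total variation, and that $H^2$ is jointly convex and subadditive over products [14]. The next lemma is a Bernoulli version of a known bound for moment-matched Gaussian mixtures (see [16]).

**Lemma 6.3** *Let $h\le1/2$, and let $\theta,\theta'$ be random vectors in $[0,h]^m$. Suppose $|\mathbb Ef(\theta)-\mathbb Ef(\theta')|\le\iota\sup_{[0,h]^m}|f|$ for all polynomials $f$ of degree less than $A$. Let $P,P'$ be the laws of $m$ conditionally independent signs with means $\theta,\theta'$. Then*

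$$H^2(P,P')\le e^{3mh^2}\Big(\iota^2+4\binom mA(2h^2)^A\Big).$$

Let $\bar P$ be the product law with means $\bar\theta_i=\tanh(\mathbb E\operatorname{artanh}\theta'_i)\in[0,h]$. For $x=\pm1$ we have $1+x\theta=\sqrt{1-\theta^2}\exp(x\operatorname{artanh}\theta)$. Jensen's inequality therefore gives $P'\ge(1-h^2)^{m/2}\bar P\ge e^{-mh^2}\bar P$. It follows that

$$H^2(P,P')\le e^{mh^2}\sum_x\frac{(P(x)-P'(x))^2}{\bar P(x)}.$$

The functions $\prod_{i\in E}(x_i-\bar\theta_i)/\sqrt{1-\bar\theta_i^2}$, for $E\subseteq\{1,\dots,m\}$, are an orthonormal basis under $\bar P$. The coefficients of $P/\bar P$ in this basis are $\mathbb Ef_E(\theta)$, where

$$f_E(\theta)=\prod_{i\in E}\frac{\theta_i-\bar\theta_i}{\sqrt{1-\bar\theta_i^2}},\qquad f_E^2\le(2h^2)^{|E|}.$$

The same holds for $P'$ and $\theta'$. By Parseval's identity, the sum over $x$ is at most

$$\iota^2(1+2h^2)^m+4\sum_{j\ge A}\binom mj(2h^2)^j.$$

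The inequality $\binom mj\le\binom mA\binom{m-A}{j-A}$ finishes the proof. ∎

We now prove Theorem 6.1. Take a large integer $G$ and a small constant $c_0$, and put

$$N=G^D,\qquad h=c_0G^{-\beta},\qquad K=\lceil\log_2N\rceil,\qquad\Gamma=(2K+4)^D.$$

Color the sites $j\in\{0,\dots,G-1\}^D$ by their residues modulo $2K+4$, using $\Gamma$ colors. Start from the zero array and, one color at a time, apply an independent move translated to each site.

A *type 0* array uses moves drawn from $\nu_0$. All its cubes in $[0,G]^D$ are full, so $\max_aX_a=1$ there. A *type 1* array uses the moves $(1-t)o$ with $o\sim\nu_1$. It is $1-t$ times an array built from safe moves, so $\max_aX_a=1-t$ on $[0,G]^D$.

For part (a), let $k=1$ and $\phi_1\equiv1$. For part (b) with $d\ge2$, let $k$ be the largest $D$-th power not exceeding $\min(d-1,N)$. Divide $\mathcal S$ into $k$ equal cubes, and let $\phi_1,\dots,\phi_k$ be rescaled copies of a smooth bump of height one, supported in these cubes. The features are the $\phi_l$ and the constant.

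For $b\in\{0,1\}^k$, draw independent arrays $X^l$ of type $b_l$. Let next states be uniform and independent of everything else. Let rewards be Bernoulli with mean

$$R(s,a)=\frac12+\frac h2\sum_l\phi_l(s)X^l_a(Gs).$$

The derivatives of order $j\le\lceil\beta\rceil$ of the sum are at most $cG^j$. Hence $\|R(\cdot,a)\|_{C^\beta}\le1$ when $c_0$ is small. The optimal value function depends only on $b$:

$$V_b^*=R_b+\frac\gamma{1-\gamma}\mu R_b,\qquad R_b=\frac12+\frac h2\sum_l(1-tb_l)\phi_l.$$

All these MDPs lie in $\mathcal M(\Phi)$. Since $R_b=V_b^*-\gamma\mu V_b^*$,

$$\|V_b^*-V_{b'}^*\|_1\ge\tfrac12\|R_b-R_{b'}\|_1\ge\frac{ch}k\,\#\{l:b_l\ne b'_l\}. \tag{7}$$

Let $\mathbb P_b$ be the law of the data, averaged over the arrays. Suppose $b$ and $b'$ differ only in coordinate $l$. We pass from $\mathbb P_b$ to $\mathbb P_{b'}$ in $\Gamma$ steps, changing the type of the moves in $X^l$ one color at a time.

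To bound one step, condition on the sampled states and actions, on the other arrays, and on the moves of all other colors. These have the same law on both sides. The move at site $j$ affects rewards only in the box $\{s:\|Gs-j\|_\infty<K+2\}$. Boxes of one color are disjoint, so their rewards are conditionally independent. At most $3^DN/k$ of them meet the support of $\phi_l$, and elsewhere the two conditional laws agree.

Consider one such box, containing $m$ samples, and let $X$ be the array just before the current color is applied. Later moves only replace entries by constants. The mean vector of the signs $2\sigma^r-1$ in the box is therefore an affine function of the array produced from $X$ by the move at $j$. This function maps all arrays into $[0,h]^m$. By Lemma 6.2, Lemma 6.3 applies with $\iota=2^{-K}$.

The count $m$ is binomial with success probability $\pi\le\Gamma/N$, and

$$\mathbb E\binom mj\lambda^m=\binom nj(\pi\lambda)^j(1-\pi+\pi\lambda)^{n-j}.$$

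We use this with $\lambda=e^{3h^2}$ and $j\in\{0,A\}$. Provided $n\Gamma h^2/N\le1$, the box contributes at most $c\big(4^{-K}+(n\Gamma h^2/N)^A\big)$ to the expected squared Hellinger distance. Summing over boxes and applying the triangle inequality over colors,

$$H^2(\mathbb P_b,\mathbb P_{b'})\le c\,\Gamma^2\,\frac Nk\Big(4^{-K}+\Big(\frac{n\Gamma h^2}N\Big)^A\Big).$$

The first term is at most $c\Gamma^2/N$, which tends to zero. Thus, for large $G$ and a small constant $c_1$, the proviso holds and $H\le1/2$ whenever

$$n\le c_1\Gamma^{-3}h^{-2}k^{1/A}N^{1-1/A}. \tag{8}$$

We finish with Assouad's argument [14]. Draw $b$ uniformly. Under (8), any estimate of $b_l$ is wrong with probability at least $1/4$. Round $\hat V$ to the nearest $V_b^*$ and apply (7). The expected error of $\hat V$ is at least $ch$.

Choose the largest $G$ for which this exceeds $\epsilon$. Then $h\asymp\epsilon$, $N\asymp\epsilon^{-D/\beta}$ and $\Gamma\asymp\log^D(1/\epsilon)$. In part (b), also $k\asymp d$. Substituting into (8) proves the theorem. ∎

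### 6.3 $L_1$ Regularization

The same bounds cover the large dictionaries for which RALP was designed.

**Corollary 6.4** *Suppose the features include the constant and are bounded by one, and that their number and Lipschitz constants are polynomial in $1/\epsilon$. Restrict $\mathcal M(\Phi)$ to $V^*=\Phi w$ with $\|w\|_{1,e}\le\psi$, where $1\le\psi^2/\epsilon^2\le\epsilon^{-D/\beta}$. For small $\epsilon$, in the worst case over such features and up to logarithmic factors, the sample complexity is*

$$(\psi/\epsilon)^{2/A}\,\epsilon^{-2-(1-1/A)D/\beta}.$$

For the upper bound we use Maurey's sampling argument. The nonconstant part of $\Phi w$ is the mean of a random function that is zero or $\pm\psi$ times a feature. By Hoeffding's inequality on a grid of polynomial size, some average of $O(\psi^2\epsilon^{-2}\log(1/\epsilon))$ draws approximates it uniformly within $c\epsilon$. A maximal $c\epsilon$-separated subset of the admissible value functions therefore has logarithmic size $O(\psi^2\epsilon^{-2}\log^2(1/\epsilon))$. Use it as $\mathcal V_0$ in (6).

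For the lower bound, part (a) of Theorem 6.1 suffices if $\psi<h$, since its value functions are constant. Otherwise let $k$ be the largest power of $2^D$ not exceeding $\min(\psi^2/h^2,N)$. Replace the bump features by their $k$ combinations with signs from a Hadamard matrix. These are bounded by one because the bumps are disjoint. By orthogonality, every $V_b^*$ has $\|w\|_{1,e}\le h\sqrt k\le\psi$, and (8) gives the claim. ∎

## 7 Conclusion

For smooth MDPs under uniform one-step sampling, we have determined how much is gained from features that represent $V^*$. Up to logarithms, they reduce the effective dimension from $D$ to $D(1-1/A)$. Averaging constraints with reward-independent weights can miss this gain entirely, and multiplying constraints across actions recovers it.

The results have limitations. PSAP compares all pairs in a net, so its running time is exponential in the number of features. We do not know whether a polynomial-time method attains the same rate. The upper and lower bounds differ by logarithmic factors, and the dependence of the constants on $A$ and $\gamma$ has not been optimized. Samples are assumed independent, and for $\beta>1$ the upper bound uses uniform sampling and a known $\beta$.

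Finally, the guarantees concern the value function. As with ordinary ALP, acting on it requires a model or further samples. The MDPs of Observation 3.1 share one $V^*$ while having very different optimal policies.
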